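# Distributing Knowledge into Conjunctions of Literals: $3^{n+o(n)}$ Bases for Hamming GMin and GMax over $n$ Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

A knowledge base is distributable into a fragment of propositional logic if it is the result of merging bases from that fragment. Haret, Mailly and Woltran showed that the Hamming-distance operators GMin and GMax recover some non-trivial knowledge bases from conjunctions of literals. They asked how far distributability extends and how many bases it requires. We determine the exponential growth rate of this number. Over a fixed alphabet of $n$ atoms, and for either operator, every consistent knowledge base can be distributed into $n^{O(\log n)}3^n$ conjunctions of literals, while an explicit knowledge base requires $\Omega(\sqrt n\,3^n)$. For large $n$, the latter exceeds the number of distinct conjunctions of literals. For the disjunction of all $n$ atoms we find the exact optimum, which is about $3^n/2$. If new atoms are allowed, this disjunction needs $2^n$ bases up to polynomial factors, and $O(n^{5/2}2^{3n/2})$ bases always suffice.

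## Introduction

Belief merging combines several knowledge bases into one (Konieczny and Pino Pérez 2002). If the inputs belong to a fragment of propositional logic, the output may lie outside it. Haret, Mailly and Woltran (2016) turned this effect into a means of representation. They call $K$ *distributable* into a fragment if $\Delta_\mu(E)\equiv K$ for some profile $E$ and constraint $\mu$ from the fragment. One motivation is to store knowledge on devices of limited expressive power.

The weakest fragment they study is 1CNF, the conjunctions of literals. With Hamming distance and the sum, merging never leaves this fragment (their Theorem 8). The two lexicographic aggregation functions do more. GMin recovers every base whose models are pairwise equidistant (their Theorem 3), and GMax recovers every base with two models (their Theorem 9). They leave open which other bases can be distributed, how large the profile has to be, and what role new atoms play.

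We study these three questions for 1CNF. Over $n$ atoms, both constructions just mentioned use at most $2^n$ bases. So does their construction for the drastic distance, which handles every knowledge base. One might therefore hope that one base per interpretation is always enough. We show that their two theorems extend to all knowledge bases, but that over a fixed alphabet the worst-case cost is $3^{n+o(n)}$ bases.

**Related Work.** The closest earlier results are the three theorems above, and we know of no published lower bound on the size of such profiles. Creignou et al. (2014) modify merging operators so that the result stays inside a fragment. Liberatore (2014) asks which reliabilities of given sources lead to a given result. Liberatore (2021) realizes prescribed sets of Hamming distance vectors by suitable formulas, whereas we prescribe the winning interpretations themselves. In social choice, the analogous question is how many voters are needed to produce a given majority relation (McGarvey 1953; Erdős and Moser 1964).

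We use three classical tools:

- distance enumerators and the orthogonality of Krawtchouk polynomials (MacWilliams and Sloane 1977);
- down-compression of set families (Alon 1983; Frankl 1983);
- the partial colouring method of Beck (1981).

Subcubes have exponential hereditary discrepancy (Nikolov and Talwar 2015), so balancing them directly can lose an exponential factor. Our upper bound avoids this loss by exploiting the lexicographic order.

**Main Contributions.** All results concern Hamming distance and hold for both GMin and GMax. Over a fixed alphabet of $n$ atoms, we compute the least size of a 1CNF-profile for $a_1\vee\dots\vee a_n$ (Theorem 5). We show that "the number of true atoms is not one" needs at least $\sqrt n\,3^n/63$ bases when $n\ge6$ (Theorem 6). Our main construction distributes every consistent knowledge base into $n^{O(\log n)}3^n$ bases (Theorem 12). Finally, we show that new atoms save an exponential factor, although a single clause still needs exponentially many bases (Theorems 13 and 14).

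## Background

**Conjunctions of Literals.** Let $\mathcal U$ be an alphabet of $n\ge2$ atoms. Interpretations are subsets of $\mathcal U$. The set of models of a knowledge base (KB) $K$ is $\mathit{Mod}(K)$, and all other interpretations are its *countermodels*. All KBs are assumed consistent. We write $[\,\cdot\,]$ for the indicator of a condition.

Up to equivalence, a 1CNF-KB is a *term* $(T,c)$ with $c\subseteq T\subseteq\mathcal U$. This term asserts the atoms of $c$ and denies those of $T\setminus c$. Its *length* is $|T|$, and there are $3^n$ terms. The Hamming distances between two interpretations, and from an interpretation to a term, are
$$H(x,z)=|x\triangle z|,\qquad H(x,(T,c))=|(x\cap T)\triangle c|.$$

**Merging Operators.** A 1CNF-profile is a non-empty tuple $E=(C_1,\dots,C_N)$ of terms. Its *size* is $N$, so repetitions count. To each interpretation $x$ we attach the vector $(H(x,C_1),\dots,H(x,C_N))$, sorted increasingly for GMin and decreasingly for GMax. Throughout, $\otimes$ is one of these two functions. The models of $\Delta^{H,\otimes}_\mu(E)$ are those models of $\mu$ whose sorted vector is lexicographically least.

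**Characters and Random Signs.** For $S\subseteq\mathcal U$ let $\chi_S(x)=(-1)^{|S\cap x|}$. For a function $f$ on $2^{\mathcal U}$ let $\hat f(S)=\sum_z f(z)\chi_S(z)$. The $\chi_S$ are pairwise orthogonal, and $f=2^{-n}\sum_S\hat f(S)\chi_S$.

We use the inequality of Hoeffding (1963) in the following form. If the $\xi_z$ are independent uniform signs and $\sum_z h_z^2\le\sigma^2$, then $|\sum_z\xi_zh_z|>3\sqrt n\,\sigma$ holds with probability at most $2e^{-9n/2}$.

## Main Concepts and General Results

We begin with the quantity to be estimated.

**Definition 1.** For a KB $K$ over $\mathcal U$, $\mathrm{size}_\otimes(K)$ is the least size of a 1CNF-profile $E$ over $\mathcal U$ such that $\Delta^{H,\otimes}_\mu(E)\equiv K$ for some 1CNF formula $\mu$ over $\mathcal U$.

Such a $\mu$ is entailed by $K$. Hence $\mu\equiv\top$ whenever $K$ entails no literal, which is the case in our lower bounds.

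**Example 1.** Let $\mathcal U=\{a,b\}$, $K=\{a\vee b\}$ and $E=(a\wedge b,\neg a,\neg b)$. The distances are as follows.

| | $a\wedge b$ | $\neg a$ | $\neg b$ | GMax |
|---|---|---|---|---|
| $\emptyset$ | 2 | 0 | 0 | $(2,0,0)$ |
| $\{a\}$ | 1 | 1 | 0 | $(1,1,0)$ |
| $\{b\}$ | 1 | 0 | 1 | $(1,1,0)$ |
| $\{a,b\}$ | 0 | 1 | 1 | $(1,1,0)$ |

Thus $\Delta^{H,\mathrm{GMax}}_\top(E)\equiv K$. If we record each distance $d$ as $t^d$ and add up, the models of $K$ receive $1+2t$ and the countermodel receives $2+t^2$. The difference is $(1-t)^2$. ⋄

We now apply this bookkeeping to arbitrary real multiplicities.

**Definition 2.** A *weighting* $\nu$ assigns a real number to every term. Its *enumerator* and its *norm* are
$$F_\nu(x)=\sum_C\nu(C)\,t^{H(x,C)},\qquad \|\nu\|=\sum_{T\subseteq\mathcal U}2^{|T|}\max_{c\subseteq T}|\nu(T,c)|.$$
A profile is identified with the weighting given by its multiplicities.

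The variables $t$ and $y$ are always related by $y=(1+t)/2$. Thus $1-t=2(1-y)$ and $t+3=2(1+y)$. We have
$$t^{H(x,(T,c))}=\prod_{a\in T}\bigl(y+(1-y)\chi_{\{a\}}(x)\chi_{\{a\}}(c)\bigr).$$
Expanding the product gives
$$F_\nu=\sum_S(1-y)^{|S|}p_S(y)\,\chi_S,\quad\text{where}\quad p_S(y)=\sum_{T\supseteq S}y^{|T\setminus S|}\sum_{c\subseteq T}\nu(T,c)\chi_S(c).\tag{1}$$
Two further identities follow by factoring over the atoms:
$$\sum_{c\subseteq T}t^{H(x,(T,c))}=(1+t)^{|T|},\tag{2}$$
$$\sum_{T\subseteq\mathcal U}(-1)^{|T|}\,t^{H(x,(T,T\setminus z))}=(1-t)^n\,[x=z].\tag{3}$$
The weighting on the left of (3) has norm $3^n$.

**Definition 3.** A non-zero polynomial in $\mathbb Z[t]$ is a *GMin-penalty* if its lowest non-zero coefficient is negative. It is a *GMax-penalty* if its leading coefficient is positive.

**Lemma 1.** *We have $\Delta^{H,\otimes}_\top(E)\equiv K$ if and only if there is $P\in\mathbb Z[t]$ such that $F_E(x)-P$ is zero for every model $x$ of $K$ and is a $\otimes$-penalty for every countermodel $x$.*

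*Proof.* The coefficient of $t^d$ in $F_E(x)$ counts the entries equal to $d$ in the vector of $x$. So two interpretations tie exactly when their polynomials agree. Otherwise, GMin takes the least $d$ at which the counts differ and prefers the larger count. GMax takes the greatest such $d$ and prefers the smaller count. ∎

The next lemma lets us prove integrality with one weighting and bound the size with another.

**Lemma 2.** *Let $G:2^{\mathcal U}\to\mathbb Z[t]$ be a non-constant function. Suppose $G=F_{\nu_0}=F_\nu$ for an integer weighting $\nu_0$ and a real weighting $\nu$. Then there is a profile $E$ of size at most $2\|\nu\|+2n^23^n$ such that $F_E(x)-G(x)$ does not depend on $x$.*

*Proof.* Take a term $C$ and two distinct atoms $a,a'$ that do not occur in it, fixing one order for each pair. The corresponding *exchange* is the weighting with value $1$ on $C\wedge a$ and $C\wedge\neg a$, value $-1$ on $C\wedge a'$ and $C\wedge\neg a'$, and value $0$ elsewhere. Its enumerator is zero.

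We claim that the exchanges span all weightings with zero enumerator. For $S\subseteq T$, let $e_{T,S}$ have value $\chi_S(c)$ on each term $(T,c)$ and value $0$ on all other terms. These weightings form a basis. By (1), a linear combination of them has zero enumerator exactly when, for every $S$ and $k$, the coefficients of the $e_{T,S}$ with $|T|=k$ sum to zero.

Any two $k$-element supersets of $S$ are connected by swaps of single atoms outside $S$. The kernel is therefore spanned by the differences $e_{V\cup\{a\},S}-e_{V\cup\{a'\},S}$ with $S\subseteq V$ and $a,a'\notin V$. Such a difference is the sum, over $c\subseteq V$, of $\chi_S(c)$ times the exchange for $(V,c),a,a'$. This proves the claim.

Write $\nu-\nu_0$ as a real combination of exchanges, round every coefficient down, and add the result to $\nu_0$. This gives an integer weighting $\nu_1$ with enumerator $G$. Each term occurs in at most $n^2$ exchanges, so $\|\nu_1\|\le\|\nu\|+n^23^n$.

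Finally, for every $T$, add $\max_c|\nu_1(T,c)|$ to the weight of each term $(T,c)$. The weights become non-negative integers with sum at most $2\|\nu_1\|$. By (2), the enumerator changes by a polynomial independent of $x$. The weights are not all zero, since $G$ is non-constant. ∎

In particular, the size is always finite.

**Proposition 3.** *If $Z$ is the set of countermodels of $K$, then $\mathrm{size}_\otimes(K)\le2(|Z|+n^2)3^n$.*

*Proof.* If $Z=\emptyset$, use the profile $(\top)$. Otherwise choose the sign for which $\pm(1-t)^n$ is a penalty, and put $G(x)=\pm(1-t)^n[x\in Z]$. By (3), $G$ is the enumerator of an integer weighting of norm at most $|Z|3^n$. Apply Lemmas 2 and 1. ∎

## Lower Bounds

The enumerator of a profile determines how many terms of each length an interpretation satisfies. These numbers cannot be negative, and both lower bounds of this section come from that fact.

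For a profile $E$, let $N_k$ be the number of its terms of length $k$. Let $N_k(x)$ be the number of those satisfied by $x$, and put
$$A_x(y)=\sum_k\bigl(2^kN_k(x)-N_k\bigr)y^k.$$
The coefficient of $y^k$ in $A_x$ is at least $-N_k$.

**Lemma 4.** *Let $E$ be a profile, let $P\in\mathbb Z[t]$, and put $Q_z=F_E(z)-P$. For every $S\ne\emptyset$, the polynomial $\sum_zQ_z\chi_S(z)$ is divisible by $(1-t)^{|S|}$ in $\mathbb Z[t]$. Moreover,*
$$A_x(y)=\sum_z\frac{Q_z}{(1-t)^n}\Bigl((1-2y)^{H(x,z)}-(1-y)^n\Bigr).\tag{4}$$

*Proof.* For $S\neq\emptyset$, orthogonality and (1) give
$$\sum_zQ_z\chi_S(z)=2^n(1-y)^{|S|}p_S(y).\tag{5}$$
This proves divisibility. The quotient has integer coefficients because $t-1$ is monic.

Since $2^{|T|}[x\cap T=c]=\sum_{S\subseteq T}\chi_S(x)\chi_S(c)$, we have
$$\sum_k2^kN_k(x)y^k=\sum_S\chi_S(x)\,y^{|S|}p_S(y).$$
The summand for $S=\emptyset$ is $\sum_kN_ky^k$. Substituting (5) in the other summands yields
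$$A_x(y)=2^{-n}\sum_zQ_z\sum_{S\ne\emptyset}\chi_S(x)\chi_S(z)\Bigl(\frac y{1-y}\Bigr)^{|S|}.$$
The inner sum equals $(1-2y)^{H(x,z)}(1-y)^{-n}-1$, and (4) follows. ∎

### A Single Clause

The profile of Example 1 is optimal, and the optimum can be computed for every $n$.

**Theorem 5.** *Let $\mathcal U=\{a_1,\dots,a_n\}$ with $n\ge2$, and let $K_\vee=\{a_1\vee\dots\vee a_n\}$. Then*
$$\mathrm{size}_{\mathrm{GMin}}(K_\vee)=\frac{3^n+(-1)^n}2,\qquad \mathrm{size}_{\mathrm{GMax}}(K_\vee)=\frac{3^n-2-(-1)^n}2.$$

*Proof. Lower bound.* Let $E$ distribute $K_\vee$ and take $P$ from Lemma 1. Only $Q_\emptyset$ is non-zero, and its degree is at most $n$. Lemma 4 with $S=\mathcal U$ gives $Q_\emptyset=\alpha(1-t)^n$ for an integer $\alpha\ne0$. Since this is a penalty, $\alpha>0$ for GMax with $n$ even, and $\alpha<0$ in all other cases. By (4),
$$A_{\mathcal U}=\alpha\bigl((1-2y)^n-(1-y)^n\bigr),\qquad A_\emptyset=\alpha\bigl(1-(1-y)^n\bigr).$$
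For $k\ge1$, the coefficients of $y^k$ in these two polynomials show, respectively, that
$$N_k\ge(2^k-1)\binom nk\ \text{ if }\alpha(-1)^k<0,\qquad N_k\ge\binom nk\ \text{ if }\alpha(-1)^k>0.$$
For $\alpha<0$ these bounds add up to $(3^n+(-1)^n)/2$. For $\alpha>0$ and $n$ even they add up to $(3^n-3)/2$. These are the stated values.

*Upper bound.* Choose $\alpha=\pm1$ so that $\alpha(1-t)^n$ is a penalty. For each $T\ne\emptyset$ with $\alpha(-1)^{|T|}=1$, put the term $(T,T)$ into $E$. For each other $T\neq\emptyset$, put the $2^{|T|}-1$ terms $(T,c)$ with $c\ne T$ into $E$. By (2) and (3), $F_E(x)-\alpha(1-t)^n[x=\emptyset]$ does not depend on $x$. So $E$ distributes $K_\vee$, and it meets every bound above with equality. ∎

### More Bases than Terms

The next KB has only $n$ countermodels, but the penalties for them constrain each other.

**Theorem 6.** *Let $n\ge6$, and let $K_{\ne1}$ be a KB whose countermodels are exactly the singletons. Then $\mathrm{size}_\otimes(K_{\ne1})\ge\sqrt n\,3^n/63$.*

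*Proof.* Let $E$ be a profile of size $N$ that distributes $K_{\ne1}$. Take $P$ from Lemma 1 and write $Q_a$ for $Q_{\{a\}}$. Put $\ell=t$ for GMin and $\ell=1$ for GMax.

By Lemma 4 with $S=\mathcal U$, the sum $Q=\sum_aQ_a$ is divisible by $(1-t)^n$. With $S=\mathcal U\setminus\{a\}$, we find that $2Q_a-Q$ is divisible by $(1-t)^{n-1}$, and hence so is $Q_a$. The polynomials $1-t$ and $\ell$ form a basis of the integer polynomials of degree at most one. Therefore
$$Q_a=(1-t)^{n-1}\bigl(\alpha_a(1-t)+\beta_a\ell\bigr),\qquad\alpha_a,\beta_a\in\mathbb Z,\qquad\sum_a\beta_a=0.$$

Every $Q_a$ is a penalty, so the non-zero $\alpha_a$ all have the same sign. For the same reason, the $\beta_a$ with $\alpha_a=0$ are non-zero and all have the same sign. Put $\alpha=\sum_a\alpha_a$ and $\beta=\max_a|\beta_a|$. Then $|\alpha_a|\le|\alpha|$, and at most $|\alpha|$ of the $\alpha_a$ are non-zero. It follows that
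$$n-|\alpha|\le\Bigl|\sum_{\alpha_a=0}\beta_a\Bigr|=\Bigl|\sum_{\alpha_a\ne0}\beta_a\Bigr|\le|\alpha|\beta.\tag{6}$$
In particular, $\alpha\ne0$.

We now bound $|\alpha|$ and $\beta$ in terms of $\rho=2N/3^{n-2}$. The even-degree coefficients of $A_x$ have sum at least $-N$, and so do the odd-degree ones. Thus $A_x(1)\pm A_x(-1)\ge-2N$, which gives
$$2N\ge|A_x(-1)|-|A_x(1)|.\tag{7}$$
By (4), $A_{\mathcal U}=\alpha((1-2y)^{n-1}-(1-y)^n)$. So (7) yields $2N\ge|\alpha|(3^{n-1}-2^n-1)\ge|\alpha|3^{n-2}$. Hence $1\le|\alpha|\le\rho$.

The interpretation $x=\mathcal U\setminus\{a\}$ has distance $n$ from $\{a\}$ and distance $n-2$ from the other singletons. Since $(1-2y)^2-1=-2y(1-t)$, equation (4) becomes
$$A_x=\alpha\bigl((1-2y)^{n-2}-(1-y)^n\bigr)-2y(1-2y)^{n-2}\bigl(\alpha_a(1-t)+\beta_a\ell\bigr).$$
At $y=-1$ we have $t=-3$ and $|\ell|\ge1$. Using $2^n\le3^{n-2}$, we get $|A_x(-1)|\ge3^{n-2}(2|\beta_a|-9|\alpha|)$. At $y=1$ we have $t=\ell=1$, so $|A_x(1)|\le|\alpha|+2|\beta_a|$. Now (7) gives $\rho\ge|\beta_a|-10|\alpha|$, and so $\beta\le11\rho$.

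By (6), $n\le\rho(1+11\rho)\le12\rho^2$. Therefore $N\ge\sqrt n\,3^n/(18\sqrt{12})\ge\sqrt n\,3^n/63$. ∎

There are only $3^n$ terms. So for large $n$, every 1CNF-profile over $\mathcal U$ that distributes $K_{\ne1}$ contains equivalent bases.

## The Upper Bound

Proposition 3 pays about $3^n$ for each countermodel. We now handle all countermodels together at nearly that price.

We penalize them in stages of decreasing lexicographic priority. A countermodel that is penalized at one stage may receive arbitrary values, including negative ones, at all later stages. We use this freedom to cancel high Fourier coefficients. The cancellation lets us replace factors $1-t$ by factors $t+3$, which vanish at the point $t=-3$ responsible for the $3^n$ in (7).

### Balanced Functions and Two Estimates

**Definition 4.** For $0\le j\le n$, a function $f:2^{\mathcal U}\to\mathbb Z$ is *$j$-balanced* if $\hat f(S)=0$ whenever $|S|>n-j$.

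**Lemma 7.** *If $f$ is $j$-balanced and $q\in\mathbb Z[t]$ has degree at most $j$, then $q\cdot(1-t)^{n-j}f$ is the enumerator of an integer weighting.*

*Proof.* As a multilinear polynomial in the indicators $[a\in x]$, the function $f$ has degree at most $n-j$. Its coefficients are integers by Möbius inversion. It therefore suffices to treat $t^r(1-t)^{|S|}[S\subseteq x]$ with $r\le n-|S|$.

Let $u_a=t^{[a\in x]}$ and $v_a=t^{[a\notin x]}$ be the enumerators of $\neg a$ and $a$. For any set $V$ of $r$ atoms outside $S$,
$$t^r(1-t)^{|S|}[S\subseteq x]=\prod_{a\in V}(u_a+v_a-1)\prod_{a\in S}(1-u_a).$$
The factors involve distinct atoms. So each monomial in the expansion is, up to sign, the enumerator of a term. ∎

For $W\subseteq2^{\mathcal U}$, call $\{z\in W:z\cap T=c\}$ the *fibre* of $W$ over $(T,c)$. Let $\varphi_T(W)$ be the largest size of such a fibre as $c$ ranges over the subsets of $T$.

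**Lemma 8.** *For $W\subseteq2^{\mathcal U}$ and $1\le j\le n/5$,*
$$\sum_T2^{|T|}\varphi_T(W)\le3^{n-j}\Bigl(|W|+j\binom nj\Bigr).$$

*Proof.* To *compress* $W$ along an atom $a$, replace each $z\in W$ by $z\setminus\{a\}$, unless the latter is already in $W$. This preserves $|W|$. If $a\notin T$, it also preserves the size of every fibre over $T$. If $a\in T$ and $a\notin c$, the new fibre over $(T,c)$ contains $z\setminus\{a\}$ for every $z$ in the old fibres over $(T,c)$ and $(T,c\cup\{a\})$. So no $\varphi_T$ decreases.

Every non-trivial compression lowers $\sum_{z\in W}|z|$. We may thus assume that $W$ is closed under subsets. Then $z\mapsto z\setminus T$ embeds each fibre over $T$ in $\{S\in W:S\cap T=\emptyset\}$, and therefore
$$\sum_T2^{|T|}\varphi_T(W)\le\sum_{S\in W}3^{n-|S|}.$$
The sets with $|S|\ge j$ contribute at most $|W|3^{n-j}$. The others contribute at most $\sum_{s<j}\binom ns3^{n-s}\le j\binom nj3^{n-j}$, because $\binom ns3^{-s}$ increases on $0\le s\le n/4$. ∎

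**Lemma 9.** *For $1\le b\le n/5$,*
$$\binom nb\sum_{m=b}^n\frac{\binom nm2^m}{\binom mb}\le(n+1)^2\,3^n\,(5/2)^b.$$

*Proof.* Let $X_m=\binom nm2^m/\binom mb$. We show that $\binom nbX_m\le(n+1)3^n(5/2)^b$ for each $m$.

*Case 1: $m\ge3b/2$.* Put $p=b/m\le2/3$. The binomial distribution with parameters $m,p$ has mode $b$, so $\binom mbp^b(1-p)^{m-b}\ge1/(n+1)$. Also $\binom nm(2-2p)^m\le(3-2p)^n$. Hence
$$X_m\le(n+1)\Bigl(\frac p{1-p}\Bigr)^b(3-2p)^n.$$
Since $\binom nb(2p)^b(3-2p)^{n-b}\le3^n$, we obtain
$$\binom nbX_m\le(n+1)3^n\Bigl(\frac{3-2p}{2-2p}\Bigr)^b\le(n+1)3^n(5/2)^b.$$

*Case 2: $m<3b/2$.* Here $m-b<m/3$, so $\binom mb\ge3^{m-b}$. Thus $X_m\le3^b\binom nm(2/3)^m\le3^b(5/3)^n$. With $\binom nb\le4^b(5/4)^n$ we get
$$\binom nbX_m\le(5/2)^b\,4.8^b\,(25/12)^n\le(5/2)^b\,3^n.$$
The last step uses $b\le n/5$, $4.8\le1.44^5$ and $1.44\cdot25/12=3$. ∎

The construction works because $5/2<3$: the gain in Lemma 8 outweighs the loss in Lemma 9.

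### One Stage

For the rest of this section let $n\ge30$ and $L=\lceil6\ln n\rceil$. Then $L\ge20$ and $(6/5)^L\ge n$. All constants in $O(\cdot)$ are absolute. Put
$$D(j)=\sum_{s<j}\binom ns,\qquad M_i=20n\,D(iL).$$
We have $D(1)=1$ and $D(j+1)\le(n+1)D(j)$ for $j\ge1$. Hence
$$M_1\le20n(n+1)^L,\qquad M_{i+1}\le(n+1)^LM_i\quad(i\ge1).\tag{8}$$
As before, let $\ell=t$ for GMin and $\ell=1$ for GMax. For $i\ge0$ with $j=iL\le n$, define
$$q_i=\begin{cases}\ell^i(t+3)^{j-i}&\text{if }j\le n/5,\\ \ell^i&\text{if }j>n/5,\end{cases}\qquad R_i=q_i\cdot(1-t)^{n-j}.$$
Stage $i$ will use integer multiples of $R_i$.

**Lemma 10.** *Let $i\ge1$ and $j=iL\le n$. There are functions $h_T:2^T\to\mathbb R$, one for each $T\subseteq\mathcal U$, with the following two properties. Write*
$$\nu_f(T,c)=\sum_zf(z)\,h_T\bigl(c\triangle(z\cap T)\bigr),\qquad\eta_T=\sum_{w\subseteq T}h_T(w)^2.$$

*(a) If $f$ is $j$-balanced, then $\nu_f$ has enumerator $R_if$.*

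*(b) If $W\subseteq 2^{\mathcal U}$ and $|W|\le M_{i+1}$, then $\sum_T2^{|T|}\sqrt{\varphi_T(W)\eta_T}\le n^{O(L)}3^n$.*

*Proof.* For $j\le m\le n$, define numbers $\kappa_m(r)$ by
$$2^{-j}q_i\cdot(1-y)^{m-j}=\sum_{r=0}^m\binom mr\kappa_m(r)\,y^r.\tag{9}$$
This is possible because $\deg q_i\le j$. For $m<j$ put $\kappa_m=0$. Let
$$h_T(w)=2^{-|T|}\sum_{S\subseteq T}\kappa_{n-|S|}(|T\setminus S|)\,\chi_S(w).$$

*Part (a).* For $S\subseteq T$, orthogonality gives
$$\sum_c\nu_f(T,c)\chi_S(c)=\kappa_{n-|S|}(|T\setminus S|)\,\hat f(S).$$
So in (1) we have $p_S=\hat f(S)\,2^{-j}q_i\cdot(1-y)^{n-|S|-j}$ for $|S|\le n-j$, and $p_S=0$ otherwise. Since $f$ is $j$-balanced, the enumerator is $2^{-j}q_i\cdot(1-y)^{n-j}\cdot2^nf=R_if$.

*Part (b).* Orthogonality also gives
$$\eta_T=2^{-|T|}\sum_{S\subseteq T}\kappa_{n-|S|}(|T\setminus S|)^2.\tag{10}$$

*Case 1: $j>n/5$.* As a polynomial in $y$, $\ell$ is $1$ or $2y-1$. Its coefficients are bounded in absolute value by those of $2(1+y)$. The coefficients in (9) are therefore bounded by those of $2^{i-j}(1+y)^m$. Thus $|\kappa_m(r)|\le2^{i-j}$ and $\eta_T\le4^{i-j}$.

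Since $\varphi_T(W)\le2^{n-|T|}$, the sum in (b) is at most $2^{i-j}(2+\sqrt2)^n$. This is at most $3^n$, because $j-i=j(1-1/L)\ge0.19n$ and $2+\sqrt2<3\cdot2^{0.19}$.

*Case 2: $j\le n/5$.* By (10),
$$\sum_T2^{|T|}\eta_T=\sum_{m=j}^n\binom nm\sum_r\binom mr\kappa_m(r)^2.$$
We have $1=\frac14(t+3)+\frac14(1-t)$ and $t=\frac14(t+3)-\frac34(1-t)$. Substituting for $\ell$, we can write
$$q_i=\sum_{b=j-i}^j\lambda_b(t+3)^b(1-t)^{j-b}\quad\text{with}\quad\sum_b|\lambda_b|\le1.$$
Accordingly $\kappa_m=\sum_b\lambda_b\kappa_{m,b}$, where
$$\sum_r\binom mr\kappa_{m,b}(r)\,y^r=(1+y)^b(1-y)^{m-b}.$$

On the subsets $X$ of an $m$-element set, consider the average of the $\binom mb$ characters $\chi_B$ with $|B|=m-b$. This average depends only on $|X|$. Each of these characters satisfies $\sum_X\chi_B(X)y^{|X|}=(1+y)^b(1-y)^{m-b}$, so the average equals $\kappa_{m,b}(|X|)$. Orthogonality now gives the Krawtchouk relation
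$$\sum_r\binom mr\kappa_{m,b}(r)^2=\frac{2^m}{\binom mb}.$$

By Cauchy–Schwarz, $\kappa_m(r)^2\le\sum_b|\lambda_b|\kappa_{m,b}(r)^2$. For $j-i\le b\le j$ we have $1\le b\le n/5$ and $\binom nj\le n^i\binom nb$. Lemma 9 therefore yields
$$\sum_T2^{|T|}\eta_T\le\frac{(n+1)^2\,3^n\,(5/2)^j\,n^i}{\binom nj}.$$
On the other hand, $D(j)\le j\binom nj$, so (8) gives $|W|\le n^{O(L)}\binom nj$. By Lemma 8,
$$\sum_T2^{|T|}\varphi_T(W)\le n^{O(L)}\,3^{n-j}\binom nj.$$
The product of these two bounds is $n^{O(L)}9^n\bigl(n(5/6)^L\bigr)^i\le n^{O(L)}9^n$. Cauchy–Schwarz gives (b). ∎

We obtain balanced functions of small norm by Beck's pigeonhole argument.

**Lemma 11.** *Let $i\ge1$ and $j=iL\le n$. Let $W\subsetneq2^{\mathcal U}$ satisfy $M_i<|W|\le M_{i+1}$. Then there is a $j$-balanced function $g$ with values in $\{-1,0,1\}$ that vanishes outside $W$, equals $1$ at no fewer than $|W|/8$ points, and satisfies $\|\nu_g\|\le n^{O(L)}3^n$.*

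*Proof.* Consider sign vectors $\xi:W\to\{-1,1\}$, extended by zero. Call $\xi$ *good* if
$$|\nu_\xi(T,c)|\le3\sqrt{n\,\varphi_T(W)\,\eta_T}\quad\text{for all terms }(T,c).\tag{11}$$
We have $\sum_{z\in W}h_T(c\triangle(z\cap T))^2\le\varphi_T(W)\eta_T$. By Hoeffding's inequality and a union bound over the $3^n$ terms, at least half of all sign vectors are good.

There are $D(j)$ sets $S$ with $|S|>n-j$. For each of them, $\hat\xi(S)$ takes at most $|W|+1\le2^n$ values. Since $|W|>20nD(j)$, some class of at least
$$2^{|W|-1-nD(j)}\ge2^{0.9|W|}$$
good vectors agrees on all these values.

A Hamming ball of radius $|W|/4$ contains at most $2^{0.82|W|}$ sign vectors, by the entropy bound for binomial sums. So the class contains vectors $\xi,\xi'$ that differ in more than $|W|/4$ places. The function $g=(\xi-\xi')/2$ is $j$-balanced. After exchanging $\xi$ and $\xi'$ if necessary, it equals $1$ in at least half of those places. It satisfies (11) by linearity, and Lemma 10(b) bounds $\|\nu_g\|$. ∎

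### Combining the Stages

We are ready for the main construction.

**Theorem 12.** *Every consistent KB $K$ over $n\ge2$ atoms satisfies $\mathrm{size}_\otimes(K)\le n^{O(\log n)}3^n$, for both GMin and GMax. The constraint can be taken to be $\top$.*

*Proof.* By Proposition 3 we may assume that $n\ge30$ and that the set $Z$ of countermodels is non-empty. Let $I\ge0$ be least with $|Z|\le M_{I+1}$. For $1\le i\le I$ we have $M_i<|Z|<2^n$, and hence $iL\le n$.

We construct sets $Z=Z_I\supseteq\dots\supseteq Z_0\supseteq Z_{-1}=\emptyset$ and functions $f_0,\dots,f_I$ such that, for $0\le i\le I$:

1. $|Z_i|\le M_{i+1}$;
2. $f_i$ is $iL$-balanced, vanishes outside $Z_i$, and is positive on $Z_i\setminus Z_{i-1}$;
3. $R_if_i$ is the enumerator of a real weighting of norm at most $n^{O(L)}3^n$.

Suppose that $Z_i$ is given, with $i\ge1$, and start from $W_0=Z_i$. While $|W_r|>M_i$, apply Lemma 11 to $W_r$ to obtain $g_r$, and put $W_{r+1}=\{z\in W_r:g_r(z)\ne1\}$. If this process stops at $W_s$, define
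$$Z_{i-1}=W_s,\qquad f_i=\sum_{r<s}2^rg_r.$$
A point $z$ removed in round $r$ has value zero in all later rounds. So $f_i(z)\ge2^r-(2^r-1)=1$, and property 2 holds.

If $s=0$, property 3 is trivial. Otherwise $M_i<|W_{s-1}|\le(7/8)^{s-1}M_{i+1}$. By (8) and $(8/7)^6>2$, this implies $2^s\le2(n+1)^{6L}$. Hence $\|\nu_{f_i}\|\le\sum_{r<s}2^r\|\nu_{g_r}\|\le n^{O(L)}3^n$, and Lemma 10(a) gives property 3.

For $i=0$, let $f_0$ be the indicator of $Z_0$. By (3), $R_0f_0=(1-t)^nf_0$ is the enumerator of a weighting of norm at most $M_13^n\le n^{O(L)}3^n$.

Now choose signs $\varepsilon_i$ such that each $\varepsilon_iR_i$ is a $\otimes$-penalty, and put
$$G=\sum_{i=0}^I\varepsilon_iR_if_i.$$
This function vanishes on $\mathit{Mod}(K)$. Let $z\in Z_i\setminus Z_{i-1}$. The summands with index below $i$ vanish at $z$, and the summand with index $i$ is a positive multiple of a penalty. The later summands do not affect its deciding coefficient:

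- For GMin, the lowest power of $t$ in $R_i$ is $t^i$, and this exponent strictly increases with $i$.
- For GMax, $\deg R_i$ is $n-i$ if $iL\le n/5$ and $n-iL$ otherwise. It strictly decreases with $i$.

Thus $G(z)$ is a penalty for every $z\in Z$.

By Lemma 7, $G$ is the enumerator of an integer weighting. By property 3 and $I\le n$, it is also the enumerator of a real weighting of norm at most $n^{O(L)}3^n$. Lemmas 2 and 1 complete the proof. ∎

Theorems 6 and 12 together show that the largest value of $\mathrm{size}_\otimes(K)$ over $n$ atoms is $3^{n+O(\log^2n)}$ and at least $\sqrt n\,3^n/63$ for $n\ge 6$.

## Distribution with New Atoms

For 2CNF and Horn, Haret, Mailly and Woltran allow the profile to mention new atoms, which are false in every model of the result. We adopt the same convention here. Let $\mathrm{size}^+_\otimes(K)$ be defined like $\mathrm{size}_\otimes(K)$, except that $E$ and $\mu$ may use any finite alphabet containing $\mathcal U$. The models of the result, as sets of atoms, must still be exactly the members of $\mathit{Mod}(K)\subseteq 2^{\mathcal U}$.

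**Theorem 13.** *If $K$ has a non-empty set $Z$ of countermodels, then*
$$\mathrm{size}^+_\otimes(K)=O\bigl(n^{5/2}\,2^n\sqrt{|Z|}\bigr)=O\bigl(n^{5/2}\,2^{3n/2}\bigr).$$
*This bound is attained with $2n$ new atoms.*

*Proof.* Put $W_0=Z$. For $r=0,\dots,n-1$, Hoeffding's inequality and a union bound give signs $\xi_r$ on $W_r$ such that
$$\Bigl|\sum_{z\in W_r:\,H(z,w)=d}\xi_r(z)\Bigr|\le3\sqrt{n|Z|}\quad\text{for all }w\subseteq\mathcal U\text{ and }0\le d\le n.$$
Negating $\xi_r$ if necessary, we may assume that at least half of the signs are positive. Extend $\xi_r$ by zero, and let $W_{r+1}$ consist of the points with negative sign. Since $|Z|<2^n$, the set $W_n$ is empty. So for every $z\in Z$, the last non-zero value among the $\xi_r(z)$ is $1$.

Define
$$G=-\sum_rt^{n-r}(1-t^2)^n\xi_r\ \text{ for GMin},\qquad G=\sum_rt^r(t^2-1)^n\xi_r\ \text{ for GMax}.$$
In both cases the last non-zero summand decides. So $G$ is a penalty at every point of $Z$ and vanishes on $\mathit{Mod}(K)$.

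Factoring over the atoms gives $\sum_w(-t)^{H(z,w)}t^{H(x,w)}=(1-t^2)^n[x=z]$. Consequently
$$G(x)=\sum_{w\subseteq\mathcal U}\sum_{d=0}^{2n}\gamma(w,d)\,t^{d+H(x,w)},$$
with integers $\gamma(w,d)$ of absolute value at most $B=\lceil3n\sqrt{n|Z|}\rceil$.

Let $\mu$ deny all $2n$ new atoms. For each $w$ and $d$, take $B+\gamma(w,d)$ copies of the term that conjoins $(\mathcal U,w)$ with $d$ positive new atoms. Its distance from a model $x$ of $\mu$ is $d+H(x,w)$. By (2), the enumerator of this profile differs from $G$ by the same polynomial at all models of $\mu$. The argument of Lemma 1 shows that merging yields $K$. The size is at most $2B(2n+1)2^n$. ∎

For a single clause, this is optimal up to a polynomial factor, however many new atoms are used.

**Theorem 14.** *For $n\ge2$, we have $\mathrm{size}^+_\otimes(K_\vee)\ge2^{n-1}$.*

*Proof.* Suppose that a profile $E$ of size $N$ and a 1CNF constraint $\mu$ distribute $K_\vee$. Every non-empty $x\subseteq\mathcal U$ satisfies $\mu$. So $\mu$ can only deny new atoms, and $\emptyset$ satisfies it too.

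For a term $C$ of $E$, let $(T_C,c_C)$ be its restriction to $\mathcal U$, and let $d_C$ be its number of positive new atoms. For $x\subseteq\mathcal U$ we have $H(x,C)=d_C+H(x,(T_C,c_C))$. Hence the expansion (1) holds on $2^{\mathcal U}$ with
$$p_S(y)=\sum_{C:\,T_C\supseteq S}t^{d_C}\,y^{|T_C\setminus S|}\chi_S(c_C).$$
The enumerator takes a common value $P$ at all non-empty $x$, and a value $P+Q$ with $Q\ne0$ at $\emptyset$. As in (5), $Q=2^n(1-y)^{|S|}p_S(y)$ for every $S\ne\emptyset$.

Taking $S=\mathcal U$ shows that some term has $T_C=\mathcal U$. It also shows that $(1-y)^n$ divides $Q$, and so $p_S(1)=0$ for $0<|S|<n$. Therefore
$$\sum_C2^{|T_C|}[x\cap T_C=c_C]=\sum_S\chi_S(x)\,p_S(1)=N+\chi_{\mathcal U}(x)\,p_{\mathcal U}(1).$$
The right side is at most $2N$, since $p_{\mathcal U}(1)$ is a sum of at most $N$ signs. The left side is at least $2^n$ when $x=c_C$ for a term with $T_C=\mathcal U$. ∎

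## Conclusion

Under Hamming distance with GMin or GMax, conjunctions of literals suffice to distribute every consistent knowledge base. Over a fixed alphabet of $n$ atoms, the worst case takes $3^{n+o(n)}$ of them, and a single clause already has this growth rate. Table 1 collects the bounds.

| | Fixed alphabet | New atoms allowed |
|---|---|---|
| $a_1\vee\dots\vee a_n$ | $3^n/2+O(1)$, known exactly | between $2^{n-1}$ and $O(n^{5/2}2^n)$ |
| Worst case, lower bound | $\Omega(\sqrt n\,3^n)$ | $2^{n-1}$ |
| Worst case, upper bound | $n^{O(\log n)}3^n$ | $O(n^{5/2}2^{3n/2})$ |

*Table 1: Number of 1CNF bases needed for $\Delta^{H,\mathrm{GMin}}$ and $\Delta^{H,\mathrm{GMax}}$.*

Two gaps remain. Over a fixed alphabet, the factor in front of $3^n$ lies between $\Omega(\sqrt n)$ and $n^{O(\log n)}$, and we do not know whether it is polynomial. With new atoms, the worst-case growth rate lies between $2$ and $2\sqrt2$. It is thus strictly below the rate $3$ for a fixed alphabet, but we have not determined it.
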